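# Polynomial-Time Compressive Recovery on Arbitrary Graphs with Randomly Perturbed Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal that is sparse in the Graph Fourier Transform (GFT) basis of a known graph can be recovered from few random measurements. When $d$ edges are specified wrongly, the known recovery guarantee requires a search over $n^{O(d)}$ graphs. We remove this search for every weighted nominal graph, provided that the wrong edges occur at random positions. Their weights and the signal coefficients may be adversarial. For each $\gamma>0$ there is a $c>0$ such that $n^\gamma$ Gaussian measurements suffice to handle $n^c$ wrong edges and $n^c$ active frequencies in polynomial time. The squared error due to noise is within a factor $n^\gamma$ of that attainable with the true graph, and the noiseless error is exponentially small in $n^c$. No incoherence, delocalization or small-perturbation assumption is made. For noiseless measurements of a signal with Gaussian coefficients, we also confine all visible perturbations to a list of $n^\gamma$ nodes. For almost every unweighted nominal graph, we recover the true graph exactly under a non-degeneracy condition.

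## I. Introduction

Compressed sensing (CS) recovers a vector from few linear measurements when the vector is sparse in a known basis. For data on the nodes of a graph, a customary choice is the GFT basis, formed by the Laplacian eigenvectors. This basis is fragile: changing a few edges can alter every eigenvector and destroy sparsity.

Ghosh and Rajwade [1] therefore posed the *Compressive Perturbed Graph Recovery* (CPGR) problem. The signal is sparse on an unknown *actual* graph, and the decoder knows a *nominal* graph that differs from it in $d$ edges. Their recovery guarantee is for exhaustive search over $O(n^{2d})$ graphs. Their greedy method does well in experiments, but its guarantee covers only a single step. They leave open an efficient way to find all the perturbations, the treatment of weighted graphs, and whether the actual graph is recovered.

We address these questions when the positions of the perturbations are random and the nominal graph is arbitrary. Our contributions are:

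- A polynomial-time algorithm that recovers the signal on every weighted graph from $n^\gamma$ measurements, for any fixed $\gamma>0$ (Theorem 1). It tolerates polynomially many perturbations, a regime in which exhaustive search takes time $\exp(n^{\Omega(1)})$.
- Localization of the perturbations on every graph (Theorem 2), and exact recovery of the actual graph for almost every nominal graph under a non-degeneracy condition (Theorem 3). Both use compressive measurements of one signal.
- The decoder behind these results (Theorem 4), which handles arbitrarily coherent blocks of vectors whose coefficients depend on the whole support.

Sec. II gives the model and reviews earlier work. Sec. III describes the algorithms and states their guarantees, and Sec. IV concludes. All proofs are in the supplementary material.

## II. Problem Statement

Let $L$ be the Laplacian of a weighted nominal graph on $[n]$, with eigenvalues $\mu_1\le\dots\le\mu_n$ and orthonormal eigenvectors $u_1,\dots,u_n$. Write $\delta_t$ for the standard basis vectors, and $b_e=\delta_t-\delta_{t'}$ for a pair $e=\{t,t'\}$ with $t<t'$. The actual Laplacian is
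$$L'=L+\Delta,\qquad \Delta=\sum_{j=1}^d\omega_jb_{e_j}b_{e_j}^T,$$
with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. In an unweighted graph, $\omega_j=\pm1$ adds or deletes an edge. We observe
$$y=\Phi x^*+\eta,\qquad x^*=\sum_{i\in S}\theta_iv_i\ne0 .$$
The $m\times n$ matrix $\Phi$ has $\mathcal N(0,1)$ entries and $\eta$ has $\mathcal N(0,\sigma^2)$ entries. These entries are independent of one another and of everything else. One integer $p$ bounds the complexity of an instance.

- **(A1)** $d\le p$, and $e_1,\dots,e_d$ are independent samples from a known distribution $\pi$ on pairs, which may depend on $L$. The weights $\omega_j$ may depend on all the samples and may be zero.
- **(A2)** $|S|\le p$, and the index set $S$ is fixed before the pairs are drawn. The coefficients $\theta_i$ may be chosen afterwards.
- **(A3)** $\|L\|\le2^p$ and $|\omega_j|\le2^p$. For each $i\in S$, at most $p$ eigenvalues of $L'$, counted with multiplicity, lie within $2^{-p}$ of $\lambda_i$.

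The distribution $\pi$ is arbitrary. For instance, it may be uniform on a set of suspect edges. Assumption (A2) includes band-limited signals and signals with random frequencies. We take $p$ to be a power of $n$, so (A3) excludes only exponentially large weights and large, exponentially tight clusters of eigenvalues. Some restriction on multiplicity is necessary, since $m$ measurements cannot determine a generic vector in an eigenspace of dimension above $m$.

**Problem 1.** Given $y,\Phi,L$ and $\pi$, estimate $x^*$ and locate the perturbations in polynomial time.

We count exact real operations and treat eigendecomposition as a polynomial-time primitive. For a subspace $F$, the orthogonal projections onto $F$ and its complement are $P_F$ and $P_F^\perp$.

### A. Related Work

**Signals on graphs with uncertain topology:** Ceci and Barbarossa [2] use first-order eigenvector expansions. These require perturbations that are small relative to the eigengaps, a condition that often fails in the experiments of [1]. Edge disconnections are detected from graph filter outputs in [3], and blind deconvolution under small perturbations is studied in [4]. Prony-type recovery on a known graph appears in [5]. None of these works gives an efficient guarantee for Problem 1.

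**Sparse recovery without incoherence:** For arbitrary dictionaries and worst-case supports, no efficient method with comparable sample complexity is known; see [6]. The closest work is that of Chandrasekaran, Meka and Stavropoulos [7]. They solve sparse regression with an arbitrary design and a random support, using a number of samples proportional to $\epsilon^{-2}$ for squared error $\epsilon$. We use their idea of projecting out a small subspace. Our problem additionally involves unknown frequencies and blocks of vectors, and our graph recovery needs exponentially small error. We reach that accuracy by making a sequence of signal-dependent projections, which destroys the independence on which a single projection relies.

**Other ingredients:** Dyadic expansions of the Cauchy kernel are familiar from fast eigenvalue updating [8]. Our outer iteration follows model-based CS with approximate projections [9], [10]. The reweighting step combines Clarkson's sampling argument [11] with barycentric spanners [12].

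## III. Method

### A. Reduction to Block-Sparse Vectors

For an interval of indices $I=\{t_1,\dots,t_2\}$, let $\Pi_I$ project onto $\operatorname{span}\{u_t:t\in I\}$. We have $(L-\lambda_i)v_i=-\Delta v_i$. Hence, if no active eigenvalue lies in $[\mu_{t_1},\mu_{t_2}]$,
$$\Pi_Ix^*=-\sum_{j}\sum_{i\in S}\theta_i\omega_j\langle b_{e_j},v_i\rangle\,(L-\lambda_i)^{-1}\Pi_Ib_{e_j},\tag{1}$$
where the inverse is taken on the range of $\Pi_I$. This identity is exact, however large the perturbation is.

We expand the unknown resolvents in fixed filters. Put $K=2p^5$. For $\chi\in\{\mu_{t_1}-2^{-p},\ \mu_{t_2}+2^{-p}\}$ and integers $-p\le l\le p$ and $0\le s<K$, define
$$\psi_{\chi,l,s}(\mu)=\big(2^{1-l}|\mu-\chi|-3\big)^s\;\mathbf 1\big[2^l\le|\mu-\chi|<2^{l+1}\big].$$
There are $r=2(2p+1)K$ filters, each bounded by $1$. The *block* $B_e^I$ is the $n\times r$ matrix with columns $(2r)^{-1/2}\psi(L)\Pi_Ib_e$, so $\|B_e^I\|\le1$. We will show that (1) is very nearly a combination of the blocks of the perturbed edges.

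### B. Greedy Feature Selection

Consider any $n\times r$ blocks $B_1,\dots,B_N$ of norm at most $1$, and a vector $x=\sum_{j=1}^kB_{a_j}z_j$ with random indices $a_j$. We want a low-dimensional subspace that nearly contains $x$.

A greedy method can stall because the $k$ terms cancel modulo the subspace selected so far. We prevent this by rehearsing the selection on random *decoy* indices. After enough rehearsal, whatever the other true indices contribute has little further effect on a given term.

Fix an integer $h\ge10$ and an accuracy $\tau\in(0,1/2]$. Set
$$H=h^4,\quad \xi=N^{1/H},\quad \zeta=\xi^{-h-2},\quad R=2N^{1/h}\zeta^{-2},\quad T=\lceil\xi^{5h}\rceil,$$
$$\beta_\ell=\xi^{(10H)^{-\ell-1}},\qquad c_0=\frac{(10H)^{-h}}{4H}.$$
For a subspace $F$, define the normalized residual block $U(a,F)$ by
$$M(a,F)=\tau^2I_r+B_a^TP_F^\perp B_a,\qquad U(a,F)=P_F^\perp B_aM(a,F)^{-1/2}.$$

A *feature* is a labelled unit vector $f$ with a weight $\kappa(f)$. Each index $a$ has a collection of *states*, which are sequences of fewer than $h$ features. The empty sequence is a state of every index. The *cell* $C(\nu)$ is the set of indices having the state $\nu$, and $\mathcal A(a)$ is the set of features occurring in states of $a$.

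The algorithm maintains a set $\mathcal D$ of features and a subspace $E(\nu)$ for each sequence $\nu$. Initially $\mathcal D=\emptyset$ and $E(\nu)=\{0\}$, and both only grow. For a set $A$ of features, let
$$F(A)=\operatorname{span}(A\cup\mathcal D)+\sum_{\nu\text{ with all entries in }A\cup\mathcal D}E(\nu).\tag{2}$$
Inside $F(\cdot)$, a sequence stands for its set of entries.

Every finite set in $\mathbb R^r$ has a *spanner*: a linearly independent subset whose combinations with coefficients in $[-2,2]$ include the whole set. One can be found in polynomial time [12]. We say that the spanner *covers* these combinations.

> **Algorithm 1 (Preprocessing).** Call Build$(0,\emptyset)$. Return one of the $T^h$ snapshots that it saves, chosen uniformly at random.
>
> Build$(\ell,\mathcal P^-)$ receives a weighted pool $\mathcal P^-$ and the states of length $\ell$. It performs $T$ rounds of the following steps.
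>
> 1. For each $\nu$ of length $\ell$ with $C(\nu)\neq\emptyset$, consider the average of $U(a,F(\nu))U(a,F(\nu))^T$ over $a\in C(\nu)$. While its top eigenvalue exceeds $1/R$, add a top eigenvector to $E(\nu)$ and recompute. Then record $F^\circ(\nu)=F(\nu)$ and $U_{a,\nu}=U(a,F^\circ(\nu))$ for $a\in C(\nu)$.
> 2. Let $\mathcal P$ be a copy of $\mathcal P^-$. Add an orthonormal basis of the range of each $U_{a,\nu}$ just recorded, as new features of weight $\xi^{-\ell}$.
> 3. Put $\mathcal Q_0=\mathcal P$. For $0\le t<3H$, form $\mathcal Q_{t+1}$ by keeping each member of $\mathcal Q_t$ independently with probability $1/\xi$. For each $(a,\nu)$ and $t$, compute a spanner of $\{\kappa(g)U_{a,\nu}^Tg:g\in\mathcal Q_{t+1}\}$. Put in the *list* of $(a,\nu)$ every $f\in\mathcal Q_t$ for which $\kappa(f)U_{a,\nu}^Tf$ is not covered. Redo this step until $\mathcal Q_{3H}=\emptyset$ and all lists have size at most $\xi^2$.
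> 4. Multiply the weight of each $f\in\mathcal Q_t\setminus\mathcal Q_{t+1}$ by $(2r\beta_\ell)^t$. Call $f$ a *successor* of $(a,\nu)$ if it is in the list of $(a,\nu)$ and $\|U_{a,\nu}^Tf\|\ge\zeta$.
> 5. If $\ell<h-1$, replace the states of $a$ of length $\ell+1$ by the sequences $(\nu,f)$ with $f$ a successor of $(a,\nu)$, and call Build$(\ell+1,\mathcal P)$. Otherwise save a *snapshot* of all current data. Then draw $k-1$ independent uniform decoys $a\in[N]$ and add their sets $\mathcal A(a)$ to $\mathcal D$.

The decoder uses the pool $\mathcal P$, the weights $\kappa$ and the map $F(\cdot)$ of the returned snapshot.

> **Algorithm 2 (Greedy Feature Selection).** On input $\tilde x$, start with $A=\emptyset$. Repeat $kh$ times: add to $A$ a feature $f\in\mathcal P$ maximizing the *score* $\kappa(f)|\langle f,P_{F(A)}^\perp\tilde x\rangle|$, unless $\mathcal P$ is empty. Return $F_{\tilde x}=F(A)$.

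The output belongs to the family $\mathfrak F=\{F(A):A\subseteq\mathcal P,\ |A|\le kh\}$.

### C. Recovery of the Signal and the Perturbations

Given $\gamma\in(0,1)$, set $h=\lceil100/\gamma\rceil$, $c(\gamma)=c_0/3$, $p=\lfloor n^{c(\gamma)}\rfloor$ and $N=n^3$. Make a list of $N$ pairs in which each pair $e$ occurs at least $\lfloor N\pi(e)\rfloor$ times.

> **Algorithm 3 (Signal Recovery).** For every interval $I$ with $|I|>1$, run Algorithm 1 on the blocks $B_e^I$ of the listed pairs, with $k=p$ and $\tau=2^{-K-3p}$. Start from $\hat x=0$ and repeat $K$ times:
>
> 1. Put $\tilde x=\hat x+\Phi^T(y-\Phi\hat x)/m$.
> 2. For each $I$, obtain a subspace $F^I_{\tilde x}$ from Algorithm 2. For $I=\{t\}$, use $\mathbb Ru_t$.
> 3. By dynamic programming, find a partition of $[n]$ into at most $6p^2$ intervals that maximizes $\sum_I\|P_{F^I_{\tilde x}}\tilde x\|^2$. For this partition, put $W=\bigoplus_IF^I_{\tilde x}$ and $\hat x=P_W\tilde x$.
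>
> Return $\hat x$ and $W$.

The *leverage* of a coordinate in a subspace is the corresponding diagonal entry of the orthogonal projection onto that subspace.

> **Algorithm 4 (Localization).** Put $Z=W+LW$ and $J=\emptyset$. Repeat $2p$ times: restrict the vectors of $Z$ to the coordinates outside $J$, and add to $J$ all nodes of leverage at least $1/(16p)$ in the resulting subspace. Return $J$.

### D. Recovery Guarantees and Bounds

Throughout, $n$ is sufficiently large in terms of $\gamma$ alone. Some hypotheses, such as (A3), concern the random instance. The *failure probability* is the probability that the hypotheses hold and the conclusion does not.

**Theorem 1 (Signal Recovery on Every Graph).** *Let $\gamma\in(0,1)$, $p=\lfloor n^{c(\gamma)}\rfloor$ and $m\ge n^\gamma$. For every weighted nominal graph and every $\pi$, under (A1)–(A3), Algorithm 3 returns $\hat x$ with*
$$\|\hat x-x^*\|^2\le\frac{n^\gamma\sigma^2}{m}+2^{-p}\|x^*\|^2,$$
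*with failure probability at most $1/p$. Its expected running time is $(mn)^{O(1)}$, with an exponent independent of $\gamma$.*

A decoder that is told the actual graph and $S$ still has minimax squared error of order $|S|\sigma^2/m$. Thus the unknown perturbations and the demand for efficiency together cost at most a factor $n^\gamma$ in the noise term.

For graph recovery we add one assumption.

- **(A4)** $\sigma=0$, and given the perturbation and the eigenbasis, the $\theta_i$ are independent $\mathcal N(0,1)$ variables.

Call a node $t$ *visible* if $|(\Delta v_i)_t|\ge2^{-p}$ for some $i\in S$.

**Theorem 2 (Localization on Every Graph).** *Under the hypotheses of Theorem 1 and (A4), Algorithm 4 returns at most $n^\gamma$ nodes, including every visible node, with failure probability at most $2/p$.*

Call an unweighted graph *Krylov-independent* if, for every set $J$ of at most $n^{1/3}$ nodes, the vectors $L^s\delta_t$ with $t\in J$ and $0\le s\le n^{1/3}$ are linearly independent.

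**Theorem 3 (Exact Graph Recovery).** *All but a fraction $2^{-n/2}$ of the graphs on $[n]$ are Krylov-independent. For every $\gamma\in(0,1)$ there is a $c'>0$ for which the following holds with $p=\lfloor n^{c'}\rfloor$ and $m\ge n^\gamma$. Assume (A1)–(A4), and suppose that:*

- *both graphs are unweighted, and the nominal graph is Krylov-independent;*
- *the pairs $e$ on which they differ are disjoint, and the numbers $|\langle b_e,x^*\rangle|$ for these pairs are at least $2^{-p/2}$ away from zero and from each other.*

*Then the actual graph can be found exactly in expected polynomial time, with failure probability at most $3/p$.*

**Remark on Graph Recovery:** Some visibility condition is unavoidable. If every active eigenvector takes equal values at the two ends of a perturbed edge, then $x^*$ is just as sparse on the graph without that perturbation.

These theorems rest on the following guarantee.

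**Theorem 4 (Greedy Feature Selection Guarantee).** *Fix $h\ge10$, let $N$ be sufficiently large, and suppose that $k,r,\log_2(1/\tau)\le N^{c_0}$. Algorithms 1 and 2 run in expected time $(nN)^{O(1)}$, with an absolute exponent. The family $\mathfrak F$ has at most $N^{2kh}$ members. Each lies in the column span of the blocks and has dimension at most $N^{7/h}$.*

*Let $a_1,\dots,a_k$ be independent and uniform in $[N]$. With probability at least $1-N^{-c_0}$, for all $x=\sum_jB_{a_j}z_j$ with $\|z_j\|\le1$ and all $\tilde x\in\mathbb R^n$,*
$$\operatorname{dist}(x,F_{\tilde x})\le N^{1/h}\Big(\tau+\max_{F\in\mathfrak F}\|P_F(\tilde x-x)\|\Big).$$

## IV. Conclusion and Future Work

Randomly placed errors in a graph do not prevent efficient compressive recovery, whatever the structure of the graph. This is an asymptotic result. The constant $c(\gamma)$ is very small, and we make no claim that the algorithms are practical. Three questions remain:

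1. Can $m$ be made polynomial in $d$, $|S|$ and $\log n$?
2. Which graphs allow efficient recovery when the positions of the errors are adversarial?
3. Can the list of Theorem 2 be reduced to the exact edges without Krylov independence, which fails for bounded-degree graphs?

# Supplementary Material

## S-I. Proof of the Key Theorem

We prove Theorem 4. Note that $N^{c_0}=\beta_{h-1}^{1/4}$. Hence, for large $N$ and $0\le\ell<h$,
$$2r\le\beta_\ell^{1/3},\qquad \max\{\beta_\ell^{-1/2},\sqrt{r/\xi}\}\le\frac1{4k},\qquad r\ln(1+\tau^{-2})\le\sqrt\xi,\qquad 20k<\xi .$$

### A. A Potential Function

Let $\phi(a,F)=\ln\det M(a,F)$. Its values lie in an interval of length at most $\sqrt\xi$. If $F\subseteq F'$, $M=M(a,F)$ and $U=U(a,F)$, then
$$M(a,F')=M^{1/2}(I_r-U^TP_{F'}U)M^{1/2}.$$
Since $-\ln(1-t)\ge t$, it follows that
$$\phi(a,F)-\phi(a,F')\ge\|P_{F'}U(a,F)\|^2.\tag{3}$$
Also, for $\|z\|\le1$, the vector $w=M^{1/2}z$ satisfies
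$$P_F^\perp B_az=Uw,\qquad\|w\|\le\tau+\|Uw\|.\tag{4}$$

### B. Sizes and Running Time

Each state has at most $\xi^2$ successors. So an index has at most $\xi^{2h}$ states at any time, and $|\mathcal A(a)|\le\xi^{2h}$. A pool therefore has fewer than $N^2$ features, which gives $|\mathfrak F|\le N^{2kh}$.

By (3), each addition in step 1 lowers the average potential of the cell by more than $1/R$. Thus step 1 adds at most $R\sqrt\xi$ vectors to each $E(\nu)$.

In step 3, $\mathcal Q_{3H}$ is nonempty with probability at most $N^2\xi^{-3H}=1/N$. Now condition on $\mathcal Q_t$. There are at most $N^{2r+2}$ choices of a pair $(a,\nu)$ and a possible spanner. Each choice determines a set of uncovered features in $\mathcal Q_t$. If this set has more than $\xi^{3/2}$ elements, it misses $\mathcal Q_{t+1}$ with probability at most $\exp(-\sqrt\xi)$. The uncovered set of the computed spanner does miss $\mathcal Q_{t+1}$. By a union bound, with probability $1-o(1)$ all lists have size at most $3H\xi^{3/2}\le\xi^2$. So step 3 needs $O(1)$ attempts in expectation.

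There are at most $2T^h\le N$ rounds in all, which gives the running time.

For $|A|\le kh$ we have $|A\cup\mathcal D|\le kh+kT^h\xi^{2h}\le\xi^{6h^2}$. The sum in (2) therefore has at most $2\xi^{6h^2(h-1)}$ terms. Each has dimension at most $T^hR\sqrt\xi\le\frac14N^{1/h}\xi^{6h^2}$. Hence
$$\dim F(A)\le N^{1/h}\xi^{6h^3}=N^{7/h}.$$
By induction, every vector constructed lies in the column span of the blocks.

### C. Three Lemmas

**Lemma 1.** *A state of length $h-1$ has no successor.*

*Proof.* For a unit vector $f$, step 1 ensures that $\|U_{a,\nu}^Tf\|^2$ has average at most $1/R$ over $C(\nu)$. So $f$ is a successor for at most a fraction $1/(R\zeta^2)=1/(2N^{1/h})$ of the cell. After $h$ extensions, at most $2^{-h}<1$ indices remain. ∎

In particular, every successor of $(a,\nu)$ belongs to $\mathcal A(a)$. For the pool and weights of the snapshot, define
$$\|\rho\|_*=\max_{f\in\mathcal P}\kappa(f)|\langle f,\rho\rangle|,$$
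with value $0$ if the pool is empty.

**Lemma 2.** *All weights are at most $\xi$. If $\nu$ is a state of $a$ and $\rho=U_{a,\nu}w$, then $\|\rho\|\le\xi^h\|\rho\|_*$. Moreover, every $f\in\mathcal P$ that is not a successor of $(a,\nu)$ satisfies*
$$\kappa(f)|\langle f,\rho\rangle|\le\frac{\|\rho\|_*}{4k}+\xi\zeta\|w\|.$$

*Proof.* Step 4 at level $\ell$ multiplies weights by factors in $[1,\beta_\ell^{4H}]$. Since $4H\sum_{i\ge1}(10H)^{-i}\le1/2$, the levels after $\ell$ contribute at most $\beta_\ell^{1/2}$ together, and all levels contribute at most $\xi^{1/2}$. So a feature created at level $\ell$ has final weight in $[\xi^{-\ell},\xi^{-\ell+1/2}]$.

Let $\ell$ be the length of $\nu$. The basis added in step 2 gives $\|\rho\|_*\ge\xi^{-\ell}\|\rho\|/\sqrt r\ge\xi^{-h}\|\rho\|$. A non-successor $f$ falls into one of three cases.

1. It was created after level $\ell$. Then $\kappa(f)|\langle f,\rho\rangle|\le\xi^{-\ell-1/2}\|\rho\|\le\sqrt{r/\xi}\,\|\rho\|_*$.
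2. It lies in $\mathcal Q_t\setminus\mathcal Q_{t+1}$ at level $\ell$ but is not in the list of $(a,\nu)$. Then it is covered. Before step 4, its weighted correlation with $\rho$ is therefore at most $2r$ times the maximum over $\mathcal Q_{t+1}$. After step 4 the factor is at most $1/\beta_\ell$, and after all later levels it is at most $\beta_\ell^{-1/2}$.
3. It satisfies $\|U_{a,\nu}^Tf\|<\zeta$. Then $\kappa(f)|\langle f,\rho\rangle|\le\xi\zeta\|w\|$. ∎

For a state $\nu$ of $a_j$, put
$$F_j^+(\nu)=F\Big(\nu\cup\bigcup_{i\ne j}\mathcal A(a_i)\Big).$$
This space accounts for every feature that the other indices could contribute, whatever the coefficients are.

**Lemma 3.** *With probability at least $1-N^{-c_0}$, we have $\|P_{F_j^+(\nu)}U_{a_j,\nu}\|\le\zeta$ for every $j$ and every state $\nu$ of $a_j$.*

*Proof.* Fix $j$ and $a_j=a$. Jointly with the snapshot, the indices $(a_i)_{i\ne j}$ have the same law as the decoys drawn just after it was saved. We may therefore identify them with those decoys. Then $F_j^+(\nu)$ is the value of $F(\nu)$ just after the decoys' features enter $\mathcal D$.

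The snapshot is specified by independent uniform round numbers $t_0,\dots,t_{h-1}\in[T]$, one for each level. Fix $\ell$, and condition on the entire run of Build and on $t_0,\dots,t_{\ell-1}$. This determines a call at level $\ell$, and hence the states of $a$ of length $\ell$.

For each such state $\nu$, the potential $\phi(a,F(\nu))$ is nonincreasing over the $T$ rounds of this call. Its expected decrease in round $t_\ell$ is thus at most $\sqrt\xi/T$. Both $F^\circ(\nu)$ and $F_j^+(\nu)$ are values of $F(\nu)$ within that round, in that order. By (3), the conditional expectation of $\|P_{F_j^+(\nu)}U_{a,\nu}\|^2$ is at most $\sqrt\xi/T$.

Summing over states, levels and $j$, Markov's inequality bounds the failure probability by
$$\frac{k\,\xi^{2h}\sqrt\xi}{T\zeta^2}\le k\,\xi^{4.5-h}\le N^{-c_0}.\qquad∎$$

### D. Analysis of the Greedy Steps

Assume the event of Lemma 3. Put $\varepsilon=\tau+\max_{F\in\mathfrak F}\|P_F(\tilde x-x)\|$. For the analysis only, we maintain a state $\nu_j$ of each $a_j$, initially empty, such that $A$ is the set of all their entries. Then
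$$F^\circ(\nu_j)\subseteq F(A)\subseteq F_j^+(\nu_j).\tag{5}$$
Using (4), write $\rho_j=P^\perp_{F^\circ(\nu_j)}B_{a_j}z_j=U_{a_j,\nu_j}w_j$, and let $\Omega=\max_j\|\rho_j\|_*$.

If $\Omega\le\xi^2\varepsilon$ at the start of some step, then
$$\operatorname{dist}(x,F(A))\le\sum_j\|\rho_j\|\le k\xi^{h+2}\varepsilon\le N^{1/h}\varepsilon .$$
Later steps only enlarge $F(A)$, so the theorem follows.

Otherwise $\|w_j\|\le2\xi^h\Omega$, and so $\xi\zeta\|w_j\|\le2\Omega/\xi$. By (5) and Lemma 3, $P_{F(A)}^\perp B_{a_j}z_j$ is within $\zeta\|w_j\|$ of $\rho_j$. For any $f\in\mathcal P$, the vector $P_{F(A)}^\perp f$ has norm at most $1$ and lies in $F(A\cup\{f\})\in\mathfrak F$. Thus $|\langle f,P_{F(A)}^\perp(\tilde x-x)\rangle|\le\varepsilon$, and
$$\Big|\operatorname{score}(f)-\kappa(f)\Big|\sum_j\langle f,\rho_j\rangle\Big|\Big|\le\frac{3k\Omega}{\xi}.\tag{6}$$
By Lemma 2 and (6), a feature that is a successor of none of the $(a_j,\nu_j)$ has score at most $\Omega/4+5k\Omega/\xi<\Omega/2$.

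Now choose $j$ and $g$ with $\kappa(g)|\langle g,\rho_j\rangle|=\Omega$. Lemma 2 forces $g$ to be a successor of $(a_j,\nu_j)$, so $g\in\mathcal A(a_j)$. For $i\ne j$ we then have $g\in F_i^+(\nu_i)$, and Lemma 3 gives $\kappa(g)|\langle g,\rho_i\rangle|\le2\Omega/\xi$. By (6), the score of $g$ is at least $\Omega-5k\Omega/\xi>\Omega/2$.

The selected feature is therefore a successor of some $(a_i,\nu_i)$, and we append it to $\nu_i$. By Lemma 1 this can happen at most $k(h-1)$ times. Hence $\Omega\le\xi^2\varepsilon$ at the start of one of the $kh$ steps. This proves Theorem 4. ∎

## S-II. Proof of Signal Recovery

Algorithm 3 commutes with positive scaling, so assume $\|x^*\|=1$. By adding samples of weight zero, assume $d=p$. The uniform distribution on the list of pairs is within total variation distance $1/n$ of $\pi$. At a cost of $p/n$ in probability, we may thus treat the $e_j$ as uniform samples from the list. Since $p^9\le N^{c_0}$, Theorem 4 applies to each interval.

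**A good partition.** As $\Delta$ has rank at most $p$, interlacing and (A3) show that, for $i\in S$ and $t\ge i+2p$,
$$\mu_t\ge\lambda_{i+p}>\lambda_i+2^{-p}.$$
Likewise $\mu_t<\lambda_i-2^{-p}$ for $t\le i-2p$.

Make a singleton of each index at distance less than $2p$ from $S$. The other indices form at most $p+1$ maximal intervals, which we call *regular*. This partition has at most $6p^2$ parts and depends only on $S$. So the event of Theorem 4 holds for all regular intervals with $|I|>1$, except with probability $(p+1)p^{-9}$.

**Expansion on a regular interval.** Let $\lambda$ be an active eigenvalue and $I$ a regular interval. For one of the two choices of $\chi$, we have $|\mu-\lambda|=|\mu-\chi|+|\chi-\lambda|$ for all $\mu\in[\mu_{t_1},\mu_{t_2}]$. Also $2^{-p}\le|\mu-\chi|<2^{p+1}$.

On the $l$-th dyadic piece, put $X=2^{1-l}|\mu-\chi|-3\in[-1,1]$ and $D=3+2^{1-l}|\chi-\lambda|\ge3$. Then
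$$\frac1{\mu-\lambda}=\pm\frac{2^{1-l}}{X+D}=\pm2^{1-l}\sum_{s\ge0}(-X)^sD^{-s-1}.$$
Thus $1/(\mu-\lambda)$ is within $2^p3^{-K}$ of a combination of the filters with coefficients of size at most $2^p$.

By Cauchy–Schwarz, $\sum_i|\theta_i\omega_j\langle b_{e_j},v_i\rangle|\le2^p\sqrt2$. Substituting in (1) gives
$$\Big\|\Pi_Ix^*-\sum_jB^I_{e_j}z_j\Big\|\le2p\,2^{2p}3^{-K}\le2^{-K},\qquad\|z_j\|\le2r\,2^{2p}\le2^{3p}.$$
Let $\mathfrak F_I$ be the family for $I$, with $\mathfrak F_{\{t\}}=\{\mathbb Ru_t\}$. Its members lie in the range of $\Pi_I$. Rescaling by $2^{-3p}$ in Theorem 4 yields, for every $\tilde x$,
$$\operatorname{dist}(\Pi_Ix^*,F^I_{\tilde x})\le N^{1/h}\Big(3\cdot2^{-K}+\max_{F\in\mathfrak F_I}\|P_F(\tilde x-x^*)\|\Big).\tag{7}$$
For a singleton the left side is zero.

**The measurements.** Let $\mathfrak W$ consist of all sums $\bigoplus_IF_I$ with $F_I\in\mathfrak F_I$, over partitions into at most $6p^2$ intervals. It depends only on $L$, $\pi$ and the preprocessing. Theorem 4 gives
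$$|\mathfrak W|\le2^{p^4},\qquad\dim W\le N^{8/h}\quad(W\in\mathfrak W).\tag{8}$$
Put $Q=N^{5/h}$, so that $Q^4\le n^{0.6\gamma}$. Let $\Psi=[\Phi,\ \eta/\sigma]$, using an independent Gaussian last column if $\sigma=0$.

The singular values of an $m\times D$ standard Gaussian matrix with $D\le m$ lie in $\sqrt m\pm(\sqrt D+t)$, except with probability $2\exp(-t^2/2)$ [13]. Take $t=N^{4/h}$ and use (8). Except with probability $1/n$, the bilinear form $\Psi^T\Psi/m-I_{n+1}$ has norm at most $Q/\sqrt m$ on every space
$$(W_1+W_2+W_3+\mathbb Rx^*)\times\mathbb R,\qquad W_1,W_2,W_3\in\mathfrak W.$$
In each iteration, $\hat x$ lies in a member of $\mathfrak W$, and
$$\langle w,\tilde x-x^*\rangle=(w,0)^T(\Psi^T\Psi/m-I_{n+1})(x^*-\hat x,\sigma).$$
Therefore every space $Y=W_1+W_2+\mathbb Rx^*$ satisfies
$$\|P_Y(\tilde x-x^*)\|\le\varepsilon:=\frac{Q(\|\hat x-x^*\|+\sigma)}{\sqrt m}.\tag{9}$$

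**Contraction.** Let $W^*$ be the sum of the spaces $F^I_{\tilde x}$ over the good partition. Each member of each $\mathfrak F_I$ is contained in a member of $\mathfrak W$, so (7) and (9) give
$$\operatorname{dist}(x^*,W^*)\le(p+1)N^{1/h}(3\cdot2^{-K}+\varepsilon).$$
Let $W$ be the selected space, $Y=W+W^*+\mathbb Rx^*$ and $x'=P_Y\tilde x$. Then $\|x'-x^*\|\le\varepsilon$. The selection rule gives $\operatorname{dist}(x',W)\le\operatorname{dist}(x',W^*)$. Since $P_W\tilde x=P_Wx'$,
$$\|P_W\tilde x-x^*\|\le\operatorname{dist}(x^*,W^*)+2\varepsilon\le Q(2^{-K}+\varepsilon)\le\tfrac12\|\hat x-x^*\|+\frac{Q^2\sigma}{\sqrt m}+Q2^{-K}.$$
After $K=2p^5$ iterations, and on undoing the scaling,
$$\|\hat x-x^*\|\le\frac{2Q^2\sigma}{\sqrt m}+2^{-p^5}\|x^*\|.\tag{10}$$
Squaring gives the stated bound. The failure probabilities sum to less than $1/p$. There are at most $n^2$ intervals and $K\le n$ iterations, so the running time follows from Theorem 4. This proves Theorem 1. ∎

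## S-III. Proof of Localization

We first show that $W$ nearly contains every active eigenvector. Except with probability $p2^{-p/2}$, we have $\|\theta\|_1\le2^{p/2}$. Then (10) gives $\operatorname{dist}(x^*,W)\le2^{p-p^5}$.

Condition on the perturbation, the eigenbasis and the preprocessing. Fix $W_0\in\mathfrak W$ and $i\in S$ with $\operatorname{dist}(v_i,W_0)>2^{-4p}$. Given the other coefficients, the event $\operatorname{dist}(x^*,W_0)\le2^{p-p^5}$ confines $\theta_i$ to an interval of length at most $2^{1+5p-p^5}$. By (8) and a union bound, except with probability $2^{-p}$ this happens for no such pair $(W_0,i)$.

Hence $\operatorname{dist}(v_i,W)\le2^{-4p}$ for all $i\in S$. We have $\Delta v_i=(\lambda_i-L)v_i$ and $\|\lambda_i-L\|\le(p+1)2^{p+1}$. So $g=\Delta v_i$ is within $2^{-2p}$ of some $z\in Z$. Note that $g$ has at most $2p$ nonzero entries.

Suppose that, at the start of a round of Algorithm 4, the largest entry $g_t$ outside $J$ in absolute value has $|g_t|\ge2^{-p}$. Then $|z_t|\ge|g_t|/2$. The restriction of $z$ to the complement of $J$ has norm at most $\sqrt{2p}\,|g_t|+2^{-2p}\le2\sqrt p\,|g_t|$. So $t$ has leverage at least $1/(16p)$ and is added to $J$. After $2p$ rounds, every visible node has been added.

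Leverages sum to the dimension. Therefore $|J|\le2p\cdot16p\cdot2N^{8/h}\le n^\gamma$. This proves Theorem 2. ∎

## S-IV. Proof of Exact Graph Recovery

**Almost every graph is Krylov-independent.** For a uniformly random graph, $L\bmod2$ is uniform among symmetric matrices over $\mathbb F_2$ with $L\mathbf 1=0$. Fix $J$. List $\mathbf 1$, and then the vectors $L^s\delta_t$ in order of increasing $s$. There are at most $D=2n^{2/3}$ vectors, and the first $|J|+1$ are independent. Each later vector is $Lw$ for an earlier vector $w$.

Suppose that the vectors so far are independent, and condition on them. This fixes the action of $L$ on an independent set $\mathcal B$ that contains $\mathbf 1$ and whose span does not contain $w$. Extend $\mathcal B\cup\{w\}$ to a basis. In this basis, the entries of the bilinear form $L$ outside the rows and columns of $\mathcal B$ are uniform and independent, subject to symmetry. So $Lw$ is uniform on an affine space of dimension at least $n-D$. It lies in the span of the earlier vectors with probability at most $2^{2D-n}$.

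A union bound over the steps and over $J$ gives a total probability of at most $D(n+1)^{n^{1/3}}2^{2D-n}\le2^{-n/2}$. Integer vectors that are independent modulo $2$ are independent over $\mathbb R$.

**Two runs at different accuracies.** Put $\gamma'=c(\gamma)/10$, $c'=c(\gamma')\le\gamma'$ and $p_1=\lfloor n^{10\gamma'}\rfloor$. Assumptions (A1)–(A3) for $p$ imply the same assumptions for $p_1$. As in Sec. S-III, we may assume $\|\theta\|_1\le2^{p/2}$.

Each endpoint $t$ of a perturbed pair has $|(\Delta x^*)_t|\ge2^{-p/2}$, so it is visible. Theorem 2 with parameter $\gamma'$ gives a set $J$ of at most $n^{\gamma'}$ nodes that contains all the endpoints. Theorem 1 with parameter $\gamma$ gives $\hat x$ with $\|\hat x-x^*\|\le\epsilon\,2^{p/2}$, where $\epsilon=2^{-p_1/2}$.

Let $\mathcal K$ be the matrix with columns $L^s\delta_t$ for $t\in J$ and $0\le s<2p$. It is an integer matrix of full column rank, so $\det\mathcal K^T\mathcal K\ge1$. It has at most $2p|J|$ columns and norm $n^{O(p)}$. Hence
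$$\sigma_{\min}(\mathcal K)\ge n^{-O(p^2|J|)}\ge2^{-n^{4\gamma'}}.\tag{11}$$

**A least-squares problem.** The monic polynomial $q^*(X)=X^{p-|S|}\prod_{i\in S}(X-\lambda_i)$ satisfies $q^*(L')x^*=0$. The identity $(L')^s-L^s=\sum_{l<s}L^l\Delta(L')^{s-1-l}$ turns this into
$$q^*(L)x^*+\sum_{l<p}L^lg_l^*=0,\qquad g^*_{p-1}=\Delta x^*,\tag{12}$$
where each $g_l^*$ is supported on $J$. All coefficients of $q^*$ and all entries of the $g_l^*$ have size at most $n^{O(p)}$.

Minimize
$$\Big\|q(L)\hat x+\sum_{l<p}L^lg_l\Big\|^2+\epsilon^2\|(q,g)\|^2$$
over monic polynomials $q$ of degree $p$ and vectors $g_l$ supported on $J$. Here $\|(q,g)\|$ is the Euclidean norm of all the coefficients. This is a linear least-squares problem. Comparison with $(q^*,g^*)$ shows that its solution satisfies
$$\|(q,g)\|\le n^{O(p)},\qquad\Big\|q(L)x^*+\sum_{l<p}L^lg_l\Big\|\le\epsilon\,n^{O(p)}.$$
Apply $q^*(L)$ to the last vector, and subtract $q(L)$ applied to (12). The terms containing $x^*$ cancel. What remains has norm at most $\epsilon\,n^{O(p)}$, and it equals $\mathcal K$ applied to the coefficients of the vector polynomial
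$$q^*(X)\sum_lX^lg_l-q(X)\sum_lX^lg_l^*.$$
The coefficient of $X^{2p-1}$ is $g_{p-1}-\Delta x^*$. By (11),
$$\|g_{p-1}-\Delta x^*\|\le\epsilon\,n^{O(p)}2^{n^{4\gamma'}}\le2^{-p}.$$

**Reading off the edges.** The perturbed pairs are disjoint. So $\Delta x^*$ has absolute value $|\langle b_e,x^*\rangle|$ at both ends of each perturbed pair $e$, and it vanishes elsewhere. The endpoints are therefore exactly the nodes where $|g_{p-1}|$ exceeds $2^{-p/2-1}$. By the separation hypothesis, sorting them by $|g_{p-1}|$ puts the two ends of each pair next to each other. Toggling these pairs in the nominal graph gives the actual graph.

The failure probability is at most $2/p+1/p_1\le3/p$. This proves Theorem 3. ∎
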